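# The Schrödinger problem and the worst-case error of the denoising diffusion probabilistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative entropy bounds for the denoising diffusion probabilistic model (DDPM) are usually proved by comparing the sampler with a process that has the correct marginals, such as the Föllmer process. Finding the best comparison is a multi-marginal Schrödinger problem. We show that its value is also a lower bound. For every target and all hyper-parameters, it equals the worst-case error per copy on large product targets as the score error vanishes. We then determine how far recent bounds of Koike can be improved. For $N$ steps and early stopping level $\delta$, the leading term $d\log^2(1/\delta)/N$ can be divided by 8, and no schedule or choice of coefficients does better. Under relative Fisher information $I$, the worst-case error of the Euler–Maruyama scheme is exactly $I/2$ times the largest step. Finally, Koike's modified initialization is necessary for a bound free of the ambient dimension.

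## 1 Introduction

Consider a random vector $\xi$ in $\mathbb R^d$ with law $\mu$ and finite second moment, and fix times $0<t_0<\dots<t_N\le1$. Let $\nu_i$ be the law of $\sqrt{t_i}\,\xi+\sqrt{1-t_i}\,Z$, where $Z\sim\gamma_d:=N(0,I_d)$ is independent of $\xi$. For $i<N$, let $\mathsf s_i^*$ be the score function of $\nu_i$ and $\mathsf s_i$ an estimator of it. The DDPM sampler [9] is
$$
x_0\sim N(0,\lambda I_d),\qquad x_{i+1}=\frac{x_i+\eta_i\mathsf s_i(x_i)+\sigma_iZ_i}{\sqrt{\alpha_i}}\quad(i=0,\dots,N-1),\tag{1.1}
$$
where $\alpha_i=t_i/t_{i+1}$ and the $Z_i\sim\gamma_d$ are independent. By a *sampler* we mean a choice of the grid and of the numbers $\lambda,\eta_i,\sigma_i>0$. The sampling error and the score error are
$$
\mathcal E(\mu,\mathsf s):=H(\nu_N\mid P^{x_N}),\qquad
\varepsilon(\mathsf s)^2:=\sum_{i=0}^{N-1}\frac{\eta_i^2}{\sigma_i^2}\int|\mathsf s_i-\mathsf s_i^*|^2d\nu_i.\tag{1.2}
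$$

Koike [13] derives two samplers by discretizing the Föllmer process. Both have $\eta_i=1-\alpha_i$.

- The *Euler–Maruyama sampler* has $\lambda=1$ and $\sigma_i^2=\alpha_i(1-\alpha_i)$.
- The *adaptive sampler* has $\lambda=1-t_0$ and $\sigma_i^2=\alpha_i(1-\alpha_i)(1-t_{i+1})/(1-t_i)$.

Put $h_i=t_{i+1}-t_i$, $\delta=1-t_N$, $\kappa_i=h_i/(1-t_{i+1})$ and $\kappa=\max_i\kappa_i$. For the first sampler, $\varepsilon(\mathsf s)^2$ is the sum in condition [A2] of [13]. For the second, the two differ by a factor of at most $1+\kappa$. When $t_0\le1/2$, Theorems 3.1 and 3.2 of [13] give, for the Euler–Maruyama sampler,
$$
\mathcal E(\mu,\mathsf s)\le\varepsilon(\mathsf s)^2+\kappa d\log\frac{1-t_0}{\delta}+2\kappa\,\mathrm E|\xi|^2+\frac{t_0}2\big(d+\mathrm E|\xi|^2\big)\qquad(\delta>0),\tag{1.3}
$$
$$
\mathcal E(\mu,\mathsf s)\le\varepsilon(\mathsf s)^2+t_0H(\mu\mid\gamma_d)+I(\mu\mid\gamma_d)\max_ih_i\qquad(\delta=0).\tag{1.4}
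$$
The adaptive sampler satisfies an analogue of (1.3) without the term $t_0d$.

Such first-order bounds go back to [2, 5], and their dependence on $\mu$ has been refined in [1, 12, 18, 20]. They estimate the relative entropy between two path laws and then discard the path, which might be very wasteful. Indeed, Jiao, Zhou and Li [11] use a different comparison process and obtain a bound of order $(\kappa d)^2$ up to logarithms. Whether the Föllmer approach can give a similar bound is left open in [13, Remark 3.3].

The lower bounds known to us do not show how much is lost. For Gaussian targets, [11] gives a lower bound of order $d/N^2$. The lower bounds in [15, 16] concern a single step rather than the output. The results of [4, 7, 21] apply to arbitrary algorithms, but concern the number of score queries or the effect of score error.

This paper identifies the worst-case error under the criterion (1.2). Among all processes with marginals $\nu_0,\dots,\nu_N$, take the one with least relative entropy with respect to the exact-score sampler. We call this least entropy the *Schrödinger cost*. Theorem 2.1 shows that it gives an upper bound, and that on product targets it is asymptotically attained by estimators with exponentially small error. The reason is that an estimator can eject every trajectory leaving the typical set of some $\nu_i$ at almost no cost in (1.2). The freedom to alter a score on atypical sets is also the basis of the query lower bounds in [4, 21].

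Regarding (1.3) and (1.4), we obtain the following.

1. The minimax error per dimension, over all grids and coefficients, is asymptotically $\log^2(1/\delta)/(8N)$ (Corollary 3.1). The bound (1.3) gives $\log^2(1/\delta)/N$.
2. The path-space bound behind (1.4) is attained for every Fisher information profile (Theorem 3.2). The equidistant grid is the unique minimax grid (Corollary 3.2).
3. A dimension-free bound forces $\lambda=1-t_0$ and one relation between $\eta_i$ and $\sigma_i$ at every step (Corollary 3.3).

Our lower bounds use score errors that are arbitrarily small but not zero, and Remark 3.3 shows that this distinction matters. Also, in items 1 and 3 the dimension tends to infinity with the sampler fixed, so they do not cover the regime $N\gtrsim d$.

Section 2 proves the general characterization, and Section 3 treats the bounds of [13]. The longer proofs are in the appendix.

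**Notation.** $H$ is relative entropy and $P^x$ is the law of $x$. We set $I(\mu\mid\gamma_d)=4\int|\nabla\sqrt f|^2d\gamma_d$ if $\mu=f\gamma_d$ with $\sqrt f\in W^{1,2}(\gamma_d)$, and $I(\mu\mid\gamma_d)=\infty$ otherwise. For a distribution $\nu$ and a Markov kernel $K$, the joint law is $\nu\otimes K$ and its second marginal is $\nu K$. We write $\operatorname{Ent}$ for differential entropy, $\operatorname{MI}$ for mutual information, and $\phi_w$ for the density of $N(0,wI_d)$. When $t_N=1$ we assume $H(\mu\mid\gamma_d)<\infty$.

## 2 Properties of the Schrödinger cost

With exact scores, the transition kernel of (1.1) is
$$
K_i(x,\cdot)=N(T_i(x),\tau_i^2I_d),\qquad T_i(x)=\frac{x+\eta_i\mathsf s_i^*(x)}{\sqrt{\alpha_i}},\qquad\tau_i=\frac{\sigma_i}{\sqrt{\alpha_i}}.
$$
Note that $T_i\in L^2(\nu_i)$. Choosing an estimator is the same as replacing each $T_i$ by a Borel map $\widehat T_i$, and then $\varepsilon(\mathsf s)^2=\sum_i\tau_i^{-2}\int|\widehat T_i-T_i|^2d\nu_i$.

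**Definition 2.1.** Set $S_{\rm init}=H(\nu_0\mid N(0,\lambda I_d))$ and $S=\sum_{i<N}S_i$, where
$$
S_i=\inf\{H(\pi\mid\nu_i\otimes K_i):\pi\text{ is a coupling of }\nu_i\text{ and }\nu_{i+1}\}.
$$
The *Schrödinger cost* of the sampler at $\mu$ is $S_{\rm init}+S$.

Each $S_i$ is the value of a static Schrödinger problem [14], and the independent coupling shows that it is finite. The data processing inequality and convexity give
$$
S_i\ge H(\nu_{i+1}\mid\nu_iK_i),\qquad
S_{\rm init}\le\frac{t_0\,\mathrm E|\xi|^2}{2\lambda}+\frac d2\,\psi\Big(\frac{1-t_0}\lambda\Big),\tag{2.1}
$$
where $\psi(x)=x-1-\log x$. The second bound is an equality for point masses.

We need two standard facts.

**Lemma 2.1.** *Let $\nu$ be a distribution on a Polish space, and let $K(x,\cdot)=N(T(x),\tau^2I_d)$ and $\widehat K(x,\cdot)=N(\widehat T(x),\tau^2I_d)$. Let $\pi$ have first marginal $\nu$. If $H(\pi\mid\nu\otimes K)$ and $\beta:=(2\tau^2)^{-1}\int|\widehat T-T|^2d\nu$ are finite, then*
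$$
\begin{aligned}
H(\pi\mid\nu\otimes\widehat K)&=H(\pi\mid\nu\otimes K)-\frac1{\tau^2}\int(y-T(x))\cdot(\widehat T(x)-T(x))\,\pi(dx,dy)+\beta\\
&\le\Big(\sqrt{H(\pi\mid\nu\otimes K)}+\sqrt\beta\Big)^2.
\end{aligned}
$$

*Proof.* Integrating the log-ratio of the two Gaussian densities gives the identity. Disintegrate $\pi=\nu(dx)\pi_x(dy)$ and let $\bar y(x)$ be the mean of $\pi_x$. Then $|\bar y(x)-T(x)|^2\le2\tau^2H(\pi_x\mid K(x,\cdot))$, so the Schwarz inequality gives the bound. ∎

**Lemma 2.2.** *For distributions $\nu,\nu'$ on $\mathbb R^d$ and a Markov kernel $K$,*
$$
\min_\pi H(\pi\mid\nu\otimes K)=\sup_{g\in C_b(\mathbb R^d)}\Big\{\int g\,d\nu'-\int\log(Ke^g)\,d\nu\Big\},
$$
*where $\pi$ ranges over the couplings of $\nu$ and $\nu'$.*

*Proof.* Fix $\nu$ and call the left side $J(\nu')$. Sublevel sets of relative entropy are weakly compact. Hence the minimum is attained, and the convex function $J$ is weakly lower semicontinuous. Applying the Gibbs variational principle to each $\pi_x$ gives $\sup_{\nu'}\{\int g\,d\nu'-J(\nu')\}=\int\log(Ke^g)\,d\nu$. The claim follows from the Fenchel–Moreau theorem. ∎

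**Theorem 2.1.** *Fix a sampler and a target $\mu$.*

*(a) Every estimator satisfies*
$$
\mathcal E(\mu,\mathsf s)\le S_{\rm init}+\big(\sqrt S+\varepsilon(\mathsf s)/\sqrt2\big)^2.
$$

*(b) For any $\varepsilon\ge0$ and $\theta>0$ there is $c>0$ such that, for all large $n$, some estimator $\mathsf s$ for the target $\mu^{\otimes n}$ satisfies*
$$
\varepsilon(\mathsf s)\le\sqrt n\,\varepsilon+e^{-cn},\qquad
\frac1n\mathcal E(\mu^{\otimes n},\mathsf s)\ge S_{\rm init}+S+\frac{\varepsilon^2}2-\theta.
$$
*If $\varepsilon=0$, each $\mathsf s_i$ equals the true score outside a set of $\nu_i^{\otimes n}$-probability at most $e^{-cn}$.*

*Proof.* (a) Glue optimal couplings $\pi_0,\dots,\pi_{N-1}$ into a Markov chain. Its terminal law is $\nu_N$. If $\widehat K_i$ are the kernels of (1.1), data processing and the chain rule give
$$
\mathcal E(\mu,\mathsf s)\le S_{\rm init}+\sum_iH(\pi_i\mid\nu_i\otimes\widehat K_i).
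$$
Now apply Lemma 2.1 and Minkowski's inequality.

(b) Scores have mean zero, so $\int(y-T_0(x))\,d\pi=0$ for every coupling $\pi$ of $\nu_0$ and $\nu_1$. By Lemma 2.1, adding to $T_0$ a constant vector of length $\tau_0\varepsilon$ increases $S_0$ by exactly $\varepsilon^2/2$. We make this change and keep the notation $T_i,K_i$. Put $D=S_{\rm init}+S+\varepsilon^2/2$, with $S$ the original cost. It suffices to prove the claim with $3\theta$ in place of $\theta$, and we may assume $D>3\theta$.

*Step 1: test functions.* By Lemma 2.2 and the Donsker–Varadhan formula, there are bounded functions $g_0,\dots,g_N$ with $\int e^{g_0}dN(0,\lambda I_d)=1$ such that the bounded functions
$$
F_i=g_i-\log(K_ie^{g_{i+1}})\quad(i<N),\qquad F_N=g_N
$$
satisfy $\sum_i\int F_i\,d\nu_i\ge D-\theta$. Let $(\bar x_i)$ be the chain with initial law $N(0,\lambda I_d)$ and kernels $K_i$. Successive conditioning gives
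$$
\mathrm E\exp\Big(\sum_{i=0}^NF_i(\bar x_i)\Big)=1.\tag{2.2}
$$

*Step 2: typical sets.* Choose $\rho$ with $\nu_i(|x|\le\rho)\ge3/4$ for all $i$. Let $G_i$ be the set of $(x^1,\dots,x^n)\in(\mathbb R^d)^n$ such that
$$
\frac1n\sum_{j=1}^nF_i(x^j)\ge\int F_i\,d\nu_i-\frac\theta{N+1}
\qquad\text{and}\qquad\#\{j:|x^j|\le\rho\}\ge\frac n2.
$$
By Hoeffding's inequality there is $c_1>0$ such that $\nu_i^{\otimes n}(G_i^c)\le e^{-c_1n}$ for large $n$, even conditionally on the value of any one block $x^j$. By (2.2) and Markov's inequality, $n$ independent copies of $(\bar x_i)$ lie in $G_i$ at every time $i$ with probability at most $e^{-n(D-2\theta)}$.

*Step 3: the estimator.* Choose $z\in\mathbb R^d$ such that $P(|z+\tau_iZ|\le\rho)\le e^{-2D}/4$ for all $i$. Define
$$
\widehat T_i(x^1,\dots,x^n)=
\begin{cases}(T_i(x^1),\dots,T_i(x^n))&\text{on }G_i,\\ (z,\dots,z)&\text{on }G_i^c.\end{cases}
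$$
The conditional bound in Step 2 gives
$$
\int_{G_i^c}\sum_j|z-T_i(x^j)|^2d\nu_i^{\otimes n}\le ne^{-c_1n}\int|z-T_i|^2d\nu_i.
$$
Together with the triangle inequality, this proves the bound on $\varepsilon(\mathsf s)$.

From any point of $G_i^c$, the sampler enters $G_{i+1}$ with probability at most $2^n(e^{-2D}/4)^{n/2}=e^{-nD}$. If it ends in $G_N$, then either it makes such an entry or it stays in the sets $G_i$ throughout. In the latter case it coincides with the $n$ copies of Step 2. Hence
$$
P(x_N\in G_N)\le(N+1)e^{-n(D-2\theta)}.
$$
Data processing gives $\mathcal E(\mu^{\otimes n},\mathsf s)\ge-\nu_N^{\otimes n}(G_N)\log P(x_N\in G_N)-\log2$, which is at least $n(D-3\theta)$ for large $n$. ∎

Product couplings show that the cost at $\mu^{\otimes n}$ is at most $n$ times the cost at $\mu$. Thus (a) and (b) match, and
$$
\lim_{n\to\infty}\frac1n\sup_{\varepsilon(\mathsf s)\le1}\mathcal E(\mu^{\otimes n},\mathsf s)=S_{\rm init}+S.\tag{2.3}
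$$
The constraint $\varepsilon(\mathsf s)\le1$ may be replaced by $\varepsilon(\mathsf s)\le n^{-p}$ for any $p>0$.

The target-dependent terms in (1.3) and (1.4) are additive over products. Part (b) immediately gives a limit for every bound of this kind.

**Corollary 2.1.** *Suppose that $\mathcal E(\mu^{\otimes n},\mathsf s)\le nB+B'\varepsilon(\mathsf s)^2$ for all $n$ and all estimators, where $B,B'<\infty$. Then $B\ge S_{\rm init}+S$ and $B'\ge1/2$.*

**Remark 2.1.** The Föllmer process in [13] and the auxiliary process in [11] both have the marginals $\nu_i$ after rescaling, so they are two feasible points of the same minimization. The bound in Step 2 is a form of Schrödinger's large deviation interpretation of his problem [6, 14]. Step 3 shows that a nearly exact score can enforce the marginal constraints in that interpretation.

## 3 Sharpness of the DDPM error bounds

### 3.1 The term proportional to the dimension

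Assume $\delta>0$. The cost does not change when each $x_i$ is rescaled, so we may use the variables $y_i=x_i/\sqrt{t_i}$. Put $r_i=t_i/(1-t_i)$ and $Y_r=\xi+Z/\sqrt r$. Then $\nu_i$ becomes the law of $Y_{r_i}$. By Tweedie's formula, the exact-score step becomes
$$
y_{i+1}=(1-\omega_i)y_i+\omega_im_i(y_i)+\frac{\sigma_i}{\sqrt{t_i}}Z_i,\tag{3.1}
$$
where $\omega_i=\eta_i/(1-t_i)$ and $m_i(y)=\mathrm E[\xi\mid Y_{r_i}=y]$. For the two samplers of [13], with $\Delta_i=r_{i+1}-r_i$, this reads
$$
r_{i+1}y_{i+1}=r_iy_i+\Delta_im_i(y_i)+\sqrt{\chi_i\Delta_i}\,Z_i.\tag{3.2}
$$
Here $\chi_i=1$ for the adaptive sampler and $\chi_i=1+\kappa_i$ for the Euler–Maruyama sampler.

**Theorem 3.1.** *Assume $t_0\le1/2$ and $0<\delta\le1/2$.*

*(a) There is a universal constant $C$ such that, if $\kappa\le1$, both samplers of [13] satisfy, for every $\mu$,*
$$
S\le\Big(\frac18+C\kappa\Big)\kappa d\log\frac1\delta+C\kappa d+\kappa\,\mathrm E|\xi|^2.
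$$

*(b) Every sampler of the form (1.1) satisfies*
$$
\sup_{d\ge1}\ \sup_{\mu:\,\mathrm E|\xi|^2\le d}\frac Sd\ \ge\ N\log\cosh\Big(\frac1{2N}\log\frac{1-\delta}\delta\Big).
$$

The proofs are in Appendices A.1 and A.2. To combine the two parts, define
$$
\mathcal R(N,\delta)=\inf\ \limsup_{d\to\infty}\frac1d\sup\big\{\mathcal E(\mu,\mathsf s):\mathrm E|\xi|^2\le d,\ \varepsilon(\mathsf s)\le1\big\},
$$
where the infimum is over all $N$-step samplers with $t_0\le1/2$ and $t_N=1-\delta$.

**Corollary 3.1.** *Let $L=\log(1/\delta)$. Uniformly for $1\le L\le N/2$,*
$$
\mathcal R(N,\delta)=\frac{L^2}{8N}\Big(1+O\Big(\frac LN+\frac1L\Big)\Big).
$$

*Proof.* The lower bound follows from Theorem 3.1(b), (2.3) and $\log\cosh x\ge x^2/2-x^4/12$. For the upper bound, take either sampler of [13] with $t_0=1/N$ and all $\kappa_i$ equal. Then $\kappa\le e^{L/N}-1$, and $S_{\rm init}=O(d/N)$ by (2.1). Apply Theorems 3.1(a) and 2.1(a). ∎

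**Remark 3.1** (Comparison to [11] and [13]). The grid in this proof is the geometric-type schedule of [13, Example 3.2], which is therefore asymptotically minimax. On this grid, (1.3) exceeds the worst-case error by a factor tending to 8 as $L\to\infty$ and $L/N\to0$. The lower bound also applies to the coefficients used in [11]. Hence their second-order bound cannot be made linear in $d$ for general targets under an $L^2$ assumption on the score.

### 3.2 Finite Fisher information

Consider the Euler–Maruyama sampler with $t_N=1$. Let $X$ be the Föllmer process of $\mu$, let $v_t$ be its drift, and put $g_\mu(t)=\mathrm E|v_t|^2$. The drift is a martingale, so $g_\mu$ is nondecreasing, and $g_\mu\le I(\mu\mid\gamma_d)$ [13, Propositions 2.5 and 2.9 and the proof of Theorem 3.2]. Define
$$
\mathcal G[g]=\frac12\int_0^{t_0}g(t)\,dt+\frac12\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\big(g(t)-g(t_i)\big)dt.
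$$
When $I(\mu\mid\gamma_d)<\infty$, the Girsanov identity used in [13] gives
$$
\mathcal E(\mu,\mathsf s)\le\mathcal G[g_\mu]+\varepsilon(\mathsf s)^2/2.\tag{3.3}
$$
The cross term vanishes because $v_t-v_{t_i}$ is orthogonal to functions of $X_{t_i}$, as observed in [1] for a closely related scheme. The next result shows that $\mathcal G$ is attained for every profile.

**Theorem 3.2.** *Fix a grid with $t_N=1$ and a continuous nondecreasing $g:[0,1]\to[0,\infty)$. There are finite Gaussian mixtures $\mu_n$, in varying dimensions, and estimators $\mathsf s^{(n)}$ such that*
$$
g_{\mu_n}(t)\to g(t)\ \ (0<t<1),\qquad I(\mu_n\mid\gamma)\to g(1),\qquad\varepsilon(\mathsf s^{(n)})\to0,\qquad\mathcal E(\mu_n,\mathsf s^{(n)})\to\mathcal G[g].
$$
*Here $\gamma$ is the standard normal distribution of the relevant dimension.*

The proof is in Appendix A.3. Unlike Theorem 2.1(b), this result covers arbitrarily small total errors.

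**Corollary 3.2.** *For every grid with $t_N=1$ and every $I>0$,*
$$
\lim_{\varepsilon\downarrow0}\sup\big\{\mathcal E(\mu,\mathsf s):d\ge1,\ I(\mu\mid\gamma_d)\le I,\ \varepsilon(\mathsf s)\le\varepsilon\big\}=\frac I2\max\{t_0,h_0,\dots,h_{N-1}\}.
$$

*Proof.* For nondecreasing $g\ge0$ we have $2\mathcal G[g]\le t_0g(t_0)+\sum_ih_i(g(t_{i+1})-g(t_i))$. With (3.3), this gives the upper bound. For the lower bound, take a longest interval among $[0,t_0]$ and the $[t_i,t_{i+1}]$. Apply Theorem 3.2 to profiles that rise from $0$ to almost $I$ just after its left endpoint. ∎

**Remark 3.2** (Comparison to [13]). The coefficient of $I(\mu\mid\gamma_d)\max_ih_i$ in (1.4) can thus be halved, and no more. The equidistant grid $t_i=(i+1)/(N+1)$, suggested in [13, Remark 3.4], is the unique minimizer, with value $I/(2N+2)$.

### 3.3 Initialization and hyper-parameters

A bound adapted to intrinsic dimensionality must at least be dimension-free for a point mass. This requirement alone determines $\lambda$, and determines $\sigma_i$ in terms of $\eta_i$.

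**Corollary 3.3.** *Let $\delta>0$, and let $\mu$ be the point mass at $0\in\mathbb R^d$. If*
$$
\lambda=1-t_0,\qquad\frac{(1-t_i-\eta_i)^2}{1-t_i}+\sigma_i^2=\alpha_i-t_i\quad(i=0,\dots,N-1),\tag{3.4}
$$
*then $\mathcal E(\mu,\mathsf s)\le\varepsilon(\mathsf s)^2/2$ in every dimension. If (3.4) fails, there is $c>0$ such that, for all large $d$, some estimator has $\varepsilon(\mathsf s)\le e^{-cd}$ and $\mathcal E(\mu,\mathsf s)\ge cd$.*

*Proof.* Here $\nu_i=N(0,(1-t_i)I_d)$ and $\mathsf s_i^*(x)=-x/(1-t_i)$. Condition (3.4) says that $x_0\sim\nu_0$ and $\nu_iK_i=\nu_{i+1}$ for all $i$. By Definition 2.1 and (2.1), this is equivalent to $S_{\rm init}+S=0$. Apply Theorem 2.1, using the one-dimensional point mass in part (b). ∎

**Remark 3.3** (Comparison to [10], [15] and [16]). For $\eta_i=1-\alpha_i$, the second condition in (3.4) gives the variance of Li and Yan [15]. The general relation appears in [16]. Corollary 3.3 establishes its necessity for the law of the output. The statement is specific to the criteria (1.2); see [3] for positive results on other coefficients.

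With the adaptive coefficients and the usual initialization $\lambda=1$, the cost is $\frac d2\psi(1-t_0)$. For $t_0\le1/2$ this lies between $dt_0^2/4$ and $dt_0^2/2$. So the dependence on $d$ in the initialization error of [10] has true order $t_0^2d$, and the modification in [13] is needed to remove it.

With exact scores, however, the same sampler has output variance $\delta+t_0^2\delta^2/\{t_N(1-t_0)^2\}$. Its error is then only $O(dt_0^4\delta^2)$ for $t_0,\delta\le1/2$. An exponentially small score error therefore changes the order of the sampling error.

**Example 3.1** (Cosine schedule). It is argued in [13] that the exponential integrator, with $\eta_i=2(1-\sqrt{\alpha_i})$ and $\sigma_i^2=1-\alpha_i$, does not accommodate the cosine schedule. Theorem 2.1 turns this into a lower bound. For $\mu=\gamma_d$, the law $\nu_iK_i$ is centered normal with variance $1+2(1-\sqrt{\alpha_i})^2/\alpha_i$ in each coordinate. The cosine schedule has $\alpha_1\to1/4$ [13, Example 3.1], so (2.1) gives
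$$
\liminf_{N\to\infty}S/d\ge\psi(1/3)/2>0.21.
$$
The Euler–Maruyama sampler has zero cost at this target on every grid.

**Example 3.2** (The second moment term). Take the adaptive sampler with all $\kappa_i=\kappa$, and let $\mu$ be uniform on $\{-R,R\}$. In the variables $r_iy_i$, the denoiser is $u\mapsto R\tanh(Ru)$. As $t_0\downarrow0$, (3.2) shows that $\nu_0K_0$ tends weakly to $N(0,\kappa)$, while $\nu_1$ tends to the law of $\kappa\xi+\sqrt\kappa Z$. By (2.1) and lower semicontinuity,
$$
\liminf_{t_0\downarrow0}S\ge\frac{\kappa R^2}2-\operatorname{MI}(\xi;Y_\kappa)\ge\frac{\kappa R^2}2-\log2.
$$
The support of $\mu^{\otimes n}$ has $2^n$ points for every $R$. Hence, by Theorem 2.1(b), the term $\kappa\,\mathrm E|\xi|^2$ in [13, Theorems 3.3 and 3.4] cannot be dropped without a further condition on the grid.

## A Additional proofs

Let $A(r)=\mathrm E|\xi-\mathrm E[\xi\mid Y_r]|^2$, so that $A(r)\le\min\{\mathrm E|\xi|^2,d/r\}$. We use the following identities, valid whenever $\xi$ has finite second moment:
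$$
\frac{d}{dr}\operatorname{MI}(\xi;Y_r)=\frac{A(r)}2,\qquad
A'(r)=-\mathrm E\operatorname{tr}\big(\operatorname{Cov}[\xi\mid Y_r]^2\big)\le-\frac{A(r)^2}d.\tag{A.1}
$$
The first is the I-MMSE formula [8]. The second is the covariance identity of stochastic localization [2], followed by the Schwarz inequality.

### A.1 Proof of Theorem 3.1(a)

We use couplings that share $\xi$ and differ in the correlation of the noises. They belong to the family introduced in [19].

Fix $i$ and write $r=r_i$, $r'=r_{i+1}$, $\Delta=\Delta_i$, $\chi=\chi_i$, $A_0=A(r)$ and $A_1=A(r')$. Note that $\Delta=\kappa_i(1+r)$ and $1+r'=(1+\kappa_i)(1+r)$. Let $b\in\mathbb R$ satisfy $w:=1-2b-b^2\Delta/r>0$. With $\xi$, $B\sim N(0,rI_d)$ and $Z\sim\gamma_d$ independent, set
$$
U=r\xi+B,\qquad U'=r'\xi+(1+b\Delta/r)B+\sqrt{w\Delta}\,Z.
$$
The noise in $U'$ has covariance $r'I_d$, so $(U/r,U'/r')$ has the required marginals.

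Let $m=\mathrm E[\xi\mid U]$. Since $\mathrm E[(\xi-m)\cdot B]=-rA_0$, we have
$$
\mathrm E|U'-U-\Delta m|^2=\mathrm E\big|\Delta(\xi-m)+(b\Delta/r)B+\sqrt{w\Delta}\,Z\big|^2=(1-2b)(\Delta^2A_0+\Delta d).
$$
Also $\operatorname{MI}(\xi;U'\mid U)\ge\operatorname{MI}(\xi;U')-\operatorname{MI}(\xi;U)$, so (A.1) gives
$$
\operatorname{Ent}(U'\mid U)\ge\frac d2\log(2\pi ew\Delta)+\frac12\int_r^{r'}A(u)\,du.
$$
By (3.2), the cost of the coupling is
$$
\frac{\mathrm E|U'-U-\Delta m|^2}{2\chi\Delta}+\frac d2\log(2\pi\chi\Delta)-\operatorname{Ent}(U'\mid U).
$$
With $x=1-(1-2b)/\chi$, we conclude that
$$
S_i\le\frac12\int_r^{r'}(A_0-A(u))\,du-\frac{x\Delta A_0}2-\frac d2\Big\{x+\log\Big(1-x-\frac{b^2\Delta}{r\chi}\Big)\Big\}.\tag{A.2}
$$

*Steps with $r<1$.* Take $b=0$. Then $x\ge0$ and $\Delta\le2\kappa$, and the last term of (A.2) equals $\frac d2\psi(1/\chi)\le d\kappa_i^2/4$. Hence $S_i\le\kappa(A_0-A_1)+d\kappa_i^2/4$. The product of the factors $1+\kappa_i$ over these steps is at most 4. So these steps contribute at most $\kappa\,\mathrm E|\xi|^2+C\kappa d$.

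*Steps with $r\ge1$.* Choose $b$ so that $x=\kappa_i/2$. Then $|b|\le\kappa_i/4$ and $b^2\Delta/(r\chi)\le\kappa_i^3/8$. In particular $w>0$, and the last term of (A.2) is at most $d\kappa_i^2/16+Cd\kappa_i^3$.

By (A.1), $A(u)\ge A_1+(r'-u)A_1^2/d$ for $u\in[r,r']$. Therefore
$$
\frac12\int_r^{r'}(A_0-A(u))\,du\le\frac{\Delta(A_0-A_1)}2-\frac{\Delta^2A_1^2}{4d}
\le\frac{\Delta(A_0-A_1)}2-\frac{\kappa_i\Delta A_1}4+\frac{d\kappa_i^2}{16}.
$$
Inserting this in (A.2) and using $A_0\ge A_1$ gives
$$
S_i\le\frac{\kappa_i}2\Big\{(1+r)A_0-(1+r')A_1+\frac{d\kappa_i}4+2Cd\kappa_i^2\Big\}.
$$
Since $S_i\ge0$, the expression in braces is nonnegative. We may therefore replace the prefactor by $\kappa/2$, and the first two terms then telescope. Finally, $(1+r)A(r)\le2d$ for $r\ge1$, and
$$
\sum_i\kappa_i\le(1+\kappa)\sum_i\log(1+\kappa_i)\le(1+\kappa)\log(1/\delta).
$$
Adding the two groups of steps completes the proof. ∎

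### A.2 Proof of Theorem 3.1(b)

The target is a random tree code in which one more level becomes decodable just after each grid point. The phase transitions of the mean square error for such codes are described in [17]. We prove the facts we need, working in the variables of (3.1).

*Step 1: construction.* Fix $1>v_0>\dots>v_N>0$ and $r_i^*\in(r_i,r_{i+1})$ for $0\le i<N$, and put $r_{-1}^*=0$. Define
$$
\ell_i(r)=\frac12\log\frac{1+rv_i}{1+rv_{i+1}},\qquad
\rho_j=\sum_{i<j}\ell_i(r_i^*),\qquad
\Phi_j(r)=\rho_j+\frac12\log\big(2\pi e(v_j+1/r)\big).
$$
Each $\ell_j$ is increasing, and
$$
\Phi_j(r)-\Phi_{j+1}(r)=\ell_j(r)-\ell_j(r_j^*).\tag{A.3}
$$
Hence $j\mapsto\Phi_j(r)$ is minimized at $j=i$ when $r_{i-1}^*<r<r_i^*$. Moreover, $\min_{j\le i}\Phi_j(r_{i+1})=\Phi_i(r_{i+1})$.

Take a rooted tree of depth $N$ in which each vertex at level $j$ has $\lceil e^{d\ell_j(r_j^*)}\rceil$ children. Label the edges from level $j$ to level $j+1$ with $N(0,(v_j-v_{j+1})I_d)$ vectors, all independent. Let $\mathcal T$ be the collection of labels. The *position* of a vertex is the sum of the labels on its path from the root.

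Let $V_0,\dots,V_N$ be a uniformly chosen path from the root, with positions $a_0=0,a_1,\dots,a_N$. Set $\xi=a_N+\sqrt{v_N}\,Z'$ with an independent $Z'\sim\gamma_d$. The target $\mu_{\mathcal T}$ is the conditional law of $\xi$ given $\mathcal T$. Below, expectations and conditional entropies include the average over $\mathcal T$, and $d\to\infty$ with all other parameters fixed. Under this average, $\xi-a_j\sim N(0,v_jI_d)$.

*Step 2: an entropy estimate.* Fix $k\le l$ and $w,r>0$. Let $f$ be the average of $\phi_w(\,\cdot-a)$ over the positions $a$ of the level-$l$ descendants of $V_k$. We claim that
$$
-\mathrm E\log f(Y_r)\ge d\Big(\min_{k\le j\le l}\Phi_j(r)-\rho_k\Big)-O(\sqrt d).\tag{A.4}
$$
Condition on the chosen path, its labels and $Y_r$. The descendants that share exactly $j$ edges with this path form a fraction at most $e^{-d(\rho_j-\rho_k)}$ of the total. Each of their positions has conditional law $N(a_j,(v_j-v_l)I_d)$. Jensen's inequality gives
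$$
\mathrm E\log f(Y_r)\le\log(N+1)+\mathrm E\max_{k\le j\le l}\big\{-d(\rho_j-\rho_k)+\log\phi_{w+v_j-v_l}(Y_r-a_j)\big\}.
$$
Since $Y_r-a_j\sim N(0,(v_j+1/r)I_d)$, the $j$-th expression in braces has variance $O(d)$. Its mean is at most $-d(\Phi_j(r)-\rho_k)$, because cross-entropy is at least entropy. This proves (A.4).

In the other direction, for any $j\ge k$,
$$
\operatorname{Ent}(Y_r\mid\mathcal T,V_k)\le d(\rho_j-\rho_k)+O(1)+\operatorname{Ent}(Y_r-a_j)=d(\Phi_j(r)-\rho_k)+O(1),\tag{A.5}
$$
since the first two terms bound the Shannon entropy of $V_j$ given $V_k$. For $l=N$ and $w=v_N+1/r$, the function $f$ is the conditional density of $Y_r$ given $(\mathcal T,V_k)$. So (A.4) and (A.5) yield
$$
\frac1d\operatorname{Ent}(Y_r\mid\mathcal T,V_k)\to\Phi_i(r)-\rho_k\qquad(k\le i<N,\ r_{i-1}^*<r<r_i^*).\tag{A.6}
$$

*Step 3: the denoiser is nearly affine around $a_i$.* Fix $i<N$ and write $Y=Y_{r_i}$. By (A.6), for $k\in\{0,i\}$ and $r$ near $r_i$,
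$$
\frac1d\operatorname{MI}(\xi;Y_r\mid\mathcal T,V_k)\to\rho_i-\rho_k+\frac12\log(1+rv_i).
$$
These functions are concave in $r$, so their derivatives converge too. By (A.1), both $m:=\mathrm E[\xi\mid\mathcal T,Y]$ and $m^+:=\mathrm E[\xi\mid\mathcal T,V_i,Y]$ have mean square error $dv_i/(1+r_iv_i)+o(d)$. The estimator
$$
\widetilde m=a_i+\frac{r_iv_i}{1+r_iv_i}(Y-a_i)
$$
has mean square error exactly $dv_i/(1+r_iv_i)$. Both $m$ and $\widetilde m$ are functions of $(\mathcal T,V_i,Y)$. By orthogonality, each is within $o(\sqrt d)$ of $m^+$ in $L^2$. Hence
$$
\mathrm E|m-\widetilde m|^2=o(d).\tag{A.7}
$$

*Step 4: a lower bound for every coupling.* Fix $\mathcal T$, and let $P$ be the conditional law of $(V_i,Y)$. Let $Q$ be the law under which $V_i$ is uniform and, given $V_i$, $Y\sim N(a_i,(v_i+1/r_i)I_d)$. Let $\widetilde K$ be the kernel on pairs $(V_i,Y)$ obtained from (3.1) by using $\widetilde m$ in place of $m$.

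Take an optimal coupling $\pi$ for $S_i$ and set $\pi^+(dV,dy,dy')=P(dV,dy)\pi_y(dy')$. Then $H(\pi^+\mid P\otimes K_i)=S_i$. Lemma 2.1, the chain rule and data processing give
$$
\big(\sqrt{S_i}+\sqrt\beta\big)^2\ge H(\pi^+\mid P\otimes\widetilde K)=H(\pi^+\mid Q\otimes\widetilde K)-H(P\mid Q)\ge H(\nu_{i+1}\mid Q\widetilde K)-H(P\mid Q),
$$
where $\mathrm E\beta=o(d)$ by (A.7). Also $\mathrm EH(P\mid Q)=o(d)$, by (A.6) with $k=i$.

The mean of $\widetilde K$ is $a_i$ plus a fixed scalar multiple of $Y-a_i$. Thus $Q\widetilde K$ is the uniform mixture of $N(a,wI_d)$ over the level-$i$ positions $a$, for some $w>0$ independent of $d$ and $\mathcal T$. Use (A.4) with $(k,l)=(0,i)$ and (A.5) with $(k,j)=(0,i+1)$, both at $r=r_{i+1}$. This gives
$$
\mathrm EH(\nu_{i+1}\mid Q\widetilde K)\ge d\big(\Phi_i(r_{i+1})-\Phi_{i+1}(r_{i+1})\big)-o(d).
$$
By Minkowski's inequality and (A.3),
$$
\liminf_{d\to\infty}\frac{\mathrm ES}d\ge\sum_{i<N}\big(\ell_i(r_{i+1})-\ell_i(r_i^*)\big).\tag{A.8}
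$$

*Step 5: choice of the tree and parameters.* We have $S\le C'd$ for every target, with $C'$ depending only on the sampler. To see this, couple $Y_{r_i}$ and $Y_{r_{i+1}}$ through the same $\xi$ and independent noises. The residual in (3.1) is a linear combination of $Y_{r_{i+1}}-\xi$, $Y_{r_i}-\xi$ and $m_i(Y_{r_i})-\xi$, each with second moment at most $d/r_i$. The conditional entropy is at least $\frac d2\log(2\pi e/r_{i+1})$.

Moreover, $\mathrm E[|\xi|^2\mid\mathcal T]/d\to v_0<1$ in probability. So the trees that violate the moment constraint contribute $o(d)$ to $\mathrm ES$. The supremum in the theorem is therefore at least the right side of (A.8).

Now let $r_i^*\downarrow r_i$ and $v_i\to1/\bar r_i$, where $\bar r_i=\max\{r_i,1\}$. If $r_{i+1}>1$, the limit of the $i$-th summand is at least
$$
\ell_i(\bar r_{i+1})-\ell_i(\bar r_i)=\frac12\log\frac{(\bar r_i+\bar r_{i+1})^2}{4\bar r_i\bar r_{i+1}}=\log\cosh\Big(\frac12\log\frac{\bar r_{i+1}}{\bar r_i}\Big).
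$$
If $r_{i+1}\le1$, both the limit and this expression are zero. Since $\bar r_0=1$ and $\bar r_N=(1-\delta)/\delta$, the convexity of $\log\cosh$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

In the variables $\widehat X_i=\sqrt{t_i}\,x_i$, the Euler–Maruyama sampler is
$$
\widehat X_0\sim N(0,t_0I_d),\qquad\widehat X_{i+1}=\widehat X_i+h_i\widehat v_i(\widehat X_i)+\sqrt{h_i}\,Z_i,
$$
where $\widehat v_i(x)=x/t_i+\mathsf s_i(x/\sqrt{t_i})/\sqrt{t_i}$. The score error is $\varepsilon(\mathsf s)^2=\sum_ih_i\,\mathrm E|\widehat v_i(X_{t_i})-v_{t_i}|^2$.

*Step 1: one jump.* Fix $u\in(0,1)$ outside the grid, and let $u^+$ be the first grid point after $u$. Let $p=e^{-uR^2/2}$, and let $\zeta$ equal $R$ with probability $p$ and $0$ otherwise. Take
$$
\mu=(1-p)N(0,1)+pN(R,1).
$$
Its Föllmer process is $X_t=t\zeta+B_t$, with $B$ an independent Brownian motion. Tweedie's formula gives $v_t=\mathrm E[\zeta\mid X_t]$. This formula extends to $t=1$, where $g_\mu(1)=I(\mu\mid\gamma_1)$. All limits in this step are as $R\to\infty$.

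Given $\zeta=R$, the posterior log-odds of this event at time $t$ equal $(t-u)R^2/2+RB_t+o(1)$. Since $g_\mu(t)=\mathrm E[\zeta v_t]$, bounded convergence gives
$$
\frac{g_\mu(t)}{pR^2}\to1_{\{t>u\}}\qquad(t\ne u).\tag{A.9}
$$

Define $\widehat v_i=0$ for $t_i<u$, and $\widehat v_i(x)=R\,1_{\{x\ge t_iR-\sqrt R\}}$ for $t_i>u$. In the first case the mean square error is $o(pR^2)$ by (A.9). In the second, it is at most
$$
\mathrm E|\widehat v_i(X_{t_i})-\zeta|^2\le R^2\big\{pP(B_{t_i}<-\sqrt R)+P(B_{t_i}\ge t_iR-\sqrt R)\big\}=o(pR^2).
$$
Thus $\varepsilon(\mathsf s)^2=o(pR^2)$.

The sampler follows a Brownian motion until the first grid time $t_i>u$ at which it is at least $t_iR-\sqrt R$. Therefore
$$
q:=P(\widehat X_N\ge R-\sqrt R)\le\sum_{i:\,t_i>u}P(B_{t_i}\ge t_iR-\sqrt R)\le e^{-(u^+-o(1))R^2/2}.
$$
On the other hand, $p':=\mu([R-\sqrt R,\infty))=(1+o(1))p$, because $u<1$. Data processing gives
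$$
\mathcal E(\mu,\mathsf s)\ge p'\log\frac{p'}q-p'\ge pR^2\Big(\frac{u^+-u}2-o(1)\Big)=pR^2\big(\mathcal G[1_{(u,1]}]-o(1)\big).
$$

*Step 2: general profiles.* Let $\tilde g=\sum_jc_j1_{(u_j,1]}$ be a finite sum, with $c_j>0$ and each $u_j\in(0,1)$ irrational and outside the grid. Put $p_j=e^{-u_jR^2/2}$. Form the product of $\lfloor c_j/(p_jR^2)\rfloor$ copies of the $j$-th example, over all $j$, and use the coordinatewise estimator.

The quantities $g_\mu$, $\varepsilon(\mathsf s)^2$ and $\mathcal E$ add over coordinates, and $\mathcal G$ is linear. Since $p_jR^2\to0$, Step 1 gives
$$
g_\mu\to\tilde g\ \text{ away from the }u_j,\qquad\varepsilon(\mathsf s)\to0,\qquad\liminf_{R\to\infty}\mathcal E(\mu,\mathsf s)\ge\mathcal G[\tilde g].
$$

The case $g\equiv0$ is trivial. Otherwise, approximate $g$ pointwise on $(0,1]$ by uniformly bounded step functions of this form. A diagonal choice gives $\mu_n$ and $\mathsf s^{(n)}$ such that $\varepsilon(\mathsf s^{(n)})\to0$, $\liminf_n\mathcal E(\mu_n,\mathsf s^{(n)})\ge\mathcal G[g]$, and $g_{\mu_n}\to g$ at every rational point of $(0,1]$. By monotonicity and the continuity of $g$, this convergence holds on all of $(0,1]$. Bounded convergence then gives $\mathcal G[g_{\mu_n}]\to\mathcal G[g]$, and (3.3) supplies the matching upper limit. ∎
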